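# A Sharp Threshold for Strong Consistency in K-Community Signed Block Models on Diffuse, Bottleneck-Free Exposure Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Tang and Zhu (2026) give sufficient conditions, with unspecified constants, for strong consistency in the balanced stochastic block model for signed networks. In their model all node pairs have the same opportunity to interact. We allow this opportunity to follow a known *exposure pattern* and find the sharp threshold for any fixed number of communities. We assume i.i.d. labels and fixed, known, positive signed rates, with no within-community rate vector equal to a between-community one. The pattern must spread each node's exposure over at least polylogarithmically many partners, and must contain a known backbone of logarithmic degree with no bottleneck below a polylogarithmic size. No spectral gap or geometry is assumed. The threshold then depends on the pattern only through its row sums. A polynomial-time estimator attains it without initial labels, and every estimator fails below it.

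## 1 Introduction

A signed network records whether two nodes interact and whether the interaction is friendly or hostile. The balanced stochastic block model (BSBM) of Chen, Tang and Zhu (2026) uses both kinds of information for community detection. Their main theorem concerns two equal communities. It gives strong consistency, meaning exact recovery with probability tending to one, for one profile-pseudo likelihood step started from informative labels. Three signal quantities must each exceed a large multiple of $\log n$. Their extension to $K$ communities has five such conditions.

When all pairs are equally exposed, the BSBM is a labeled block model, and its sharp threshold is known. The threshold is given by the Chernoff–Hellinger divergence (Abbe and Sandon, 2015; Jog and Loh, 2015; Yun and Proutiere, 2016). Efficient optimal procedures include those of Wang, Wang and So (2022) for signed graphs, Ariu, Proutiere and Yun (2023) for labeled graphs, and Liu, Wang and Yue (2026) for unsigned graphs.

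In many networks, however, most pairs never have the chance to interact. Results for several communities then rely on a particular structure, such as degree correction (Arts, 2026) or Euclidean geometry (Gaudio and Jin, 2026; Hoeneveld, Otto and Sala, 2026). Other measurement graphs have been studied for binary labels or group differences (Abbe et al., 2014; Chen, Suh and Goldsmith, 2016; Chen et al., 2016; Guruswami et al., 2023). In those problems a noiseless edge and the label of one endpoint determine the other label. This fails for three or more communities, since knowing that two labels differ does not determine one from the other.

To our knowledge, the sharp threshold for $K\ge3$ communities has not been obtained under conditions on cuts and entry sizes alone. We make three contributions.

1. We give a polynomial-time initial estimator whose errors carry a vanishing share of the exposure of *every* node (Theorem 1).
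2. We show that one further likelihood step attains the threshold, and we prove the matching converse (Theorem 2).
3. For the parameters of Chen, Tang and Zhu with fixed ratios, one sharp inequality replaces their three or five conditions. It holds on all the asymptotically regular patterns that we allow (Corollary 1). The case of a constant pattern was already known.

Several ingredients are borrowed. Likelihood refinement of a preliminary estimate follows Abbe and Sandon (2015) and Gao et al. (2017). Our relaxation is a standard one for constraint satisfaction (see Raghavendra, 2008). Solving a semidefinite program on the pieces of an expander decomposition (Kannan, Vempala and Vetta, 2004) follows Guruswami et al. (2023), who allow polylogarithmic losses in the degree. At the threshold degree, the noise can be much larger than the spectral gap of a piece, and some nodes of the piece cannot be classified from it. Our analysis handles the first problem by averaging over neighborhoods. For the second, it shows that these nodes do not disturb the others.

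Section 2 states the model, Section 3 the estimator, and Section 4 the threshold. Section 5 concludes. The theorems are proved in the Appendix.

## 2 Balanced Stochastic Block Model with an Exposure Pattern

Fix $K\ge2$ and a positive probability vector $\pi$. The labels $z_1,\dots,z_n$ are i.i.d. with law $\pi$. Fix symmetric matrices $P$ and $Q$ with $P_{kl}>0$ and $0<Q_{kl}<1$, and put
$$\theta_{kl}=(\theta^+_{kl},\theta^-_{kl})=\big(P_{kl}Q_{kl},\,P_{kl}(1-Q_{kl})\big).$$
The *exposure pattern* $W$ is a deterministic, symmetric, nonnegative $n\times n$ matrix with zero diagonal and $W_{ij}P_{kl}\le1$. Given $z$, the entries $A_{ij}\in\{-1,0,1\}$, $i<j$, are independent with
$$\Pr(A_{ij}=\pm1\mid z)=W_{ij}\,\theta^{\pm}_{z_iz_j}.$$
The BSBM has constant $W$ and $Q_{kl}=(1+\eta_{kl}\nu_k\nu_l)/2$, where $\eta_{kl}\ge0$ and $\nu_k=\pm1$ is the meta-group of community $k$. Our results do not need this form of $Q$. Both $W$ and $\theta$ are known.

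Write $\lambda=\log n$, $L=\lambda^{25}$ and $\Delta_i=\sum_jW_{ij}$. For a matrix $w$, write $w(S,S')=\sum_{i\in S,j\in S'}w_{ij}$. We assume the following, with a constant $c_0>0$.

- **(A1) Distinct rates.** $\theta_{kk}\ne\theta_{ll'}$ for all $k$ and all $l\ne l'$.
- **(A2) Diffuse exposure.** $W_{ij}\le\Delta_i/L^2$ for all $i,j$.
- **(A3) No bottleneck.** There is a known symmetric matrix $w$, the *backbone*, with row sums at most one and $0\le w_{ij}\le\min(W_{ij}/\lambda,\,L^{-2})$, such that
$$w(S,S^c)\ge c_0\min\{|S|,|S^c|,L\}\qquad\text{for all }S\subset[n].$$

Condition (A3) implies $\Delta_i\ge c_0\lambda$. When the $\Delta_i$ are of a common order, the natural choice is $w=W/\max(\lambda,\max_i\Delta_i)$. We have not optimized the exponent in $L$.

Even a cut through the middle of the network needs only polylogarithmic weight. For example, the conditions allow a cycle in which each node is exposed to the nodes within distance $L^2$. Its spectral gap is of order $L^4/n^2$. They also allow regular expanders of degree at least $L^2$, including bipartite ones and ones without short cycles.

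A *symmetry* is a permutation $\sigma$ of $[K]$ with $\theta_{\sigma(k)\sigma(l)}=\theta_{kl}$ for all $k,l$.

## 3 Estimation by Successive Merging

Put $r=\lambda^{9/10}$ and $\gamma=\lambda^{-3}$. Retain each edge $ij$ independently with probability $rw_{ij}/W_{ij}$, and call the resulting network $A'$. Then $\Pr(A'_{ij}=\pm1\mid z)=rw_{ij}\theta^\pm_{z_iz_j}$.

**Blocks and pieces.** We maintain a partition of the nodes into *blocks*. A block is either a single node or a *cluster*, whose nodes already carry estimated labels.

For a set $H$ of blocks, let $d_C$ be the backbone weight from $C\in H$ to the other blocks of $H$. Let $G$ be the matrix on $H$ with zero diagonal and $G_{CC'}=w(C,C')/\sqrt{d_Cd_{C'}}$. We call $H$ a *piece* if it has at least two blocks, $d_C\ge w(C,C^c)/4$ for all $C\in H$, and the second largest eigenvalue of $G$ is at most $1-\gamma$. Lemma 1 finds a piece using only $w$ and the partition.

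**The relaxation.** The *units* of $H$ are its singletons and the $K$ estimated classes of each of its clusters. A unit $u$ in block $C$ has weight $d_u=d_C$. For units in different blocks, let $w_{uv}$ be the backbone weight between them. Let $\hat A_{uv}\in\mathbb R^2$ hold the numbers of positive and negative edges of $A'$ between them, divided by $r$. Both quantities are zero within a block.

A *feasible point* $\mu$ gives a joint distribution of labels $y_u\in[K]$ for every set of at most three units. These distributions must have consistent marginals. The matrix $\big(\mu(y_u=k,y_v=l)\big)$, indexed by the pairs $(u,k)$, must be positive semidefinite. Every labeling of the units is feasible. The objective is the least-squares criterion
$$F(\mu)=\sum_{u,v}\mathbb E_\mu\Big[2\hat A_{uv}\cdot\theta_{y_uy_v}-w_{uv}|\theta_{y_uy_v}|^2\Big].$$

> **Algorithm 1.** Start with $n$ singleton blocks. Repeat steps 1–4 until some cluster misses fewer than $L$ nodes.
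>
> 1. Find a piece $H$, and let $\mu_1$ maximize $F$.
> 2. For each tuple of units $(c_1,\dots,c_K)$, label every unit $u$ by a $k$ maximizing $\mu_1(y_u=y_{c_k})$. Among these labelings, let $y^\circ$ have the largest $F$.
> 3. Let $\mu_2$ maximize $F^\circ(\mu)=F(\mu)+\lambda^{-4}\sum_ud_u\,\mu(y_u=y^\circ_u)$.
> 4. Give each unit its most probable label under $\mu_2$, and merge $H$ into one cluster.
>
> Label the remaining nodes arbitrarily, obtaining $\tilde z$. Output
> $$\hat z_i\in\arg\max_k\sum_j\sum_{s=\pm}\Big[1\{A_{ij}=s\}\log\theta^s_{k\tilde z_j}-W_{ij}\theta^s_{k\tilde z_j}\Big].\tag{1}$$

There are fewer than $n$ rounds, and it suffices to solve each semidefinite program to additive error $1/n$. The running time is therefore polynomial for fixed $K$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-M})$ for every fixed $M$.

**Theorem 1.** *Under (A1)–(A3), w.o.p. there is a symmetry $\sigma$ such that the set $E=\{j:\tilde z_j\ne\sigma(z_j)\}$ satisfies $W(i,E)\le\lambda^{-10}\Delta_i$ for every node $i$.*

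The proof is in Appendix B.

## 4 Strong Consistency

Define the Chernoff–Hellinger divergence $I$ by
$$\psi_{kl}(t)=\sum_{h=1}^K\pi_h\sum_{s=\pm}\Big[(1-t)\theta^s_{kh}+t\theta^s_{lh}-(\theta^s_{kh})^{1-t}(\theta^s_{lh})^t\Big],\qquad I=\min_{k\ne l}\max_{0\le t\le1}\psi_{kl}(t).$$
By (A1) the rows of $\theta$ are distinct, so $I>0$. Errors are counted up to a permutation of the labels.

**Theorem 2.** *Consider the model of Section 2 under (A1)–(A3), and fix $\varepsilon>0$.*

*(a) The expected number of nodes misclassified by Algorithm 1 is at most $\sum_ie^{-(1-o(1))I\Delta_i}+o(1)$. In particular, $\hat z$ is strongly consistent if, for all large $n$,*
$$\sum_ie^{-(1-\varepsilon)I\Delta_i}\le1.$$

*(b) If $\sum_ie^{-(1+\varepsilon)I\Delta_i}\ge1$ for all large $n$, then every estimator recovers $z$ with probability tending to zero.*

The proof is in Appendix C. The threshold is that of an oracle who classifies each node knowing all the other labels.

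We next specialize to the parameters of Chen, Tang and Zhu. Take $\pi$ uniform and $\nu_k=(-1)^{k+1}$. Take $(P_{kl},\eta_{kl})=(a,c)$ for $k=l$ and $(b,d)$ otherwise, with constants $a,b>0$ and $c,d\in[0,1)$. The constant pattern $W_{ij}=K\lambda/n$ gives their model with degree parameters $a\log n$ and $b\log n$.

**Corollary 1.** *Let $W$ satisfy (A2) and (A3), with $\Delta_i=(K+o(1))\log n$ uniformly in $i$. Put $d_*=-d$ if $K=2$ and $d_*=d$ if $K\ge3$, and*
$$J=\Big(\sqrt{a(1+c)}-\sqrt{b(1+d_*)}\Big)^2+\Big(\sqrt{a(1-c)}-\sqrt{b(1-d_*)}\Big)^2.$$
*Algorithm 1 is strongly consistent if $J>2$. No estimator is strongly consistent if $0<J<2$.*

*Proof.* Suppose that $K=2$, or that $k$ and $l$ share a meta-group. Rows $k$ and $l$ of $\theta$ then differ by one transposition, so $\psi_{kl}$ is maximal at $1/2$, where it equals $J/(2K)$. For the remaining pairs, the terms $h\in\{k,l\}$ of $\psi_{kl}(1/2)$ give the same expression with $-d$ in place of $d$. This is at least as large, because $c,d\ge0$. Thus $I=J/(2K)$, and $J>0$ implies (A1). Now apply Theorem 2. ∎

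Only the sum of the two squares matters, so positive and negative edges need not each be informative. No condition on $ac-bd$ is needed.

**Remark 1.** For uniform $\pi$, part (a) also holds for a uniformly random partition into equal communities. The conditioning event has probability at least $n^{-K}$, and the proof uses only w.o.p. events and a bound conditional on $z$. For constant $W$, permuting the nodes at random then covers every fixed equal partition, which is the setting of Chen, Tang and Zhu.

**Remark 2.** Neither (A1), nor (A3), nor knowledge of $\theta$ can simply be omitted. In the following examples $\pi$ is uniform.

- Let $W$ be complete bipartite, $K=3$ and $Q\equiv1/2$, and let $P_{kl}$ be an injective function of $k+l$ modulo 3. Then $I>0$. However, adding 1 to the labels on one side and subtracting 1 on the other preserves the law of $A$.
- In the model of Corollary 1, two disconnected halves of the network cannot be aligned.
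- Let $W$ be bipartite, $K=2$ and $c=d=0$. Exchanging $a$ with $b$ and flipping the labels on one side preserves the law of $A$.

## 5 Conclusion

Under (A1)–(A3), the threshold for strong consistency in a signed block model depends on the exposure pattern only through its row sums, and it is attained in polynomial time. The result concerns Algorithm 1 with fixed, known rates. It does not analyze the profile-pseudo likelihood iteration, and it does not cover the vanishing contrasts that Chen, Tang and Zhu allow. Condition (A2) excludes geometric models with only $O(\log n)$ potential neighbors per node, so the geometric results cited above are complementary. We leave open the threshold for $K\ge3$ when the pattern has bottlenecks of logarithmic size.

## Appendix A: Conventions and Tools

Put $\tau=\lambda^{-10}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K,\pi,\theta,c_0$. We intersect polynomially many w.o.p. events without comment. In (T1)–(T3) the matrices are symmetric and $N\times N$; other matrices are replaced by their symmetric dilations.

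- **(T1)** Let $X_i$ be independent and centered, with $\|X_i\|\le b$ and $\|\sum\mathbb EX_i^2\|\le v$. Then $\Pr(\|\sum X_i\|>t)\le2Ne^{-t^2/(2v+2bt/3)}$ (Tropp, 2012, Theorem 1.4).
- **(T2)** Let $X$ be a function of independent variables. Suppose that changing the $i$th variable changes $X$ by a matrix whose square is at most a fixed matrix $V_i$, and $\|\sum V_i\|\le v$. Then $\Pr(\|X-\mathbb EX\|>t)\le2Ne^{-t^2/(8v)}$ (Tropp, 2012, Corollary 7.5).
- **(T3)** Let $X$ have independent centered entries on and above the diagonal, bounded by $b$, with variances summing to at most $v$ in each row. Then $\Pr(\|X\|>C_1\sqrt v+t)\le Ne^{-t^2/(C_1b^2)}$ for a universal $C_1$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).
- **(T4)** Let $Y_u\ge0$ be functions of independent variables, with each variable entering at most two of them. Then $\mathbb E\prod Y_u\le\prod(\mathbb EY_u^2)^{1/2}$ (Finner, 1992).
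- **(T5)** A sum $X$ of independent indicators satisfies $\Pr(X\ge t)\le(e\,\mathbb EX/t)^t$.

By (T5), w.o.p.
$$\text{every node has at most }\lambda/\sqrt{\log\lambda}\text{ edges in }A'.\tag{2}$$

## Appendix B: Proof of Theorem 1

### B.1 Pieces and bad nodes

**Lemma 1.** *Until the loop stops, a piece can be found in polynomial time. Every cluster has at least $L$ nodes.*

*Proof.* Assume that the existing clusters have at least $L$ nodes. By (A3), $w(C,C^c)\ge c_0$ for singletons and $w(C,C^c)\ge c_0L$ for clusters. Let $V=\sum_Cw(C,C^c)$, so that the total weight between blocks is $V/2$.

Start with all blocks in one part. Delete any block whose degree inside its part is below $w(C,C^c)/4$. When there is no such block, split any part that violates the eigenvalue condition. Cheeger's inequality provides, in polynomial time, a split of weight at most $\sqrt{2\gamma}$ times the volume of the smaller side.

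Volumes lie between $c_0/4$ and $n$, so each block is on the smaller side $O(\lambda)$ times. Splits therefore remove weight $o(V)$, and deletions remove at most $V/4$. Some weight survives, so some part is a piece.

A piece consisting only of singletons has degrees at least $c_0/4$ and entries at most $L^{-2}$. It therefore has at least $c_0L^2/4\ge L$ nodes. ∎

The sequence of pieces depends only on $w$. We will define a growing set $B$ of *bad* nodes, initially empty, and show that w.o.p. the following holds after every round.

> **(I)** Each cluster $C$ has a symmetry $\sigma_C$ such that every $i\in C\setminus B$ carries the label $\sigma_C(z_i)$.

If (I) ever fails, we add no further nodes to $B$.

Suppose that (I) holds before the round with piece $H$. Within this round, set $w_{ij}$ and $A'_{ij}$ to zero unless $i$ and $j$ lie in different blocks of $H$. Put $m=\sum_ud_u$. By Lemma 1 and its proof,
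$$d_C\asymp1\text{ for singletons},\qquad d_C\gtrsim L\text{ for clusters},\qquad w(i,C)\lesssim d_C/L,\qquad m\gtrsim L.\tag{3}$$

Give each unit a target label $z'_u$. A singleton has its true label, and the class of $C$ labeled $\sigma_C(k)$ has target $k$. Each node inherits the target of its unit. Thus $z'_i=z_i$ except at earlier bad nodes, which all lie in clusters. From now on, the label of a unit means its target label.

Earlier rounds used only pairs inside the present clusters. Given $z$ and those rounds, the variables
$$\xi^s_{ij}=1\{A'_{ij}=s\}/r-w_{ij}\theta^s_{z_iz_j}$$
are therefore centered and independent across pairs. They are $O(1/r)$ and have variance $O(w_{ij}/r)$.

Call a singleton $u$ of $H$ *bad* if $|\sum_{j:z'_j=l}\xi^s_{uj}|>\lambda^{-1/10}$ for some $l,s$. Let $B_H$ be the set of these nodes, and add it to $B$. All other units are *good*. By Bernstein's inequality, a singleton is bad with conditional probability at most $p=\exp(-c_1\lambda^{7/10})$, for a constant $c_1>0$. This remains true given any one of its pairs, since one pair moves the sums by $O(1/r)$.

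For each singleton $u$, let $Z_u\in[0,M]$ be a function of the pairs at $u$. Put $\kappa=\lambda^{3/5}$. By (T4) and convexity,
$$\mathbb E\exp\Big(\kappa\sum_uZ_u/M\Big)\le\exp\Big(e^{2\kappa}\sum_u\mathbb EZ_u/M\Big).$$
By Markov's inequality, w.o.p.
$$\sum_uZ_u\le M\sqrt\lambda+e^{2\kappa}\sum_u\mathbb EZ_u.\tag{4}$$
Note that $e^{2\kappa}p$ is smaller than every power of $1/\lambda$.

Take $Z_u=x_u1\{u\in B_H\}$. Each node is a singleton of at most one piece, and the conditional exponential bounds multiply across rounds. Hence each deterministic vector with $0\le x_i\lesssim1/L$ and $\sum x_i\lesssim1$ satisfies, w.o.p.,
$$\sum_{i\in B}x_i\lesssim\lambda/L.\tag{5}$$
By (3), we may apply this to obtain
$$w(B,C)\lesssim\frac{\lambda d_C}L\text{ for blocks},\qquad w(B\cap C,C^c)\lesssim\frac{\lambda d_C}L\text{ for clusters},\qquad|B_H|\lesssim\frac{\lambda m}L.\tag{6}$$

### B.2 Each community inherits the connectivity of the piece

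Let $V_k$ be the set of units with label $k$. For a vector-valued function $f$ on $V_k$, put $\mathcal D_k(f)=\sum_{u,v\in V_k}w_{uv}|f_u-f_v|^2$.

**Lemma 2.** *W.o.p., for all units $u$, labels $k$ and functions $f$,*
$$\sum_{v\in V_k}w_{uv}\asymp d_u,\qquad\sum_{v\in V_k}d_v\asymp m,\tag{7}$$
$$\min_q\sum_{v\in V_k}d_v|f_v-q|^2\lesssim\mathcal D_k(f)/\gamma,\tag{8}$$
$$\sum_{u\text{ singleton}}\ \min_q\sum_{v\in V_k}w_{uv}|f_v-q|^2\lesssim\mathcal D_k(f).\tag{9}$$

In (9) the singleton $u$ may have any label, and no factor $1/\gamma$ is lost.

*Proof.* Matrices in this proof are indexed by blocks, and $D=\operatorname{diag}(d_C)$. Let $w^{kl}_{CC'}$ be the weight between the label-$k$ unit of $C$ and the label-$l$ unit of $C'$, or zero if one is absent. Let $T_k$ be diagonal, with entry $1\{z_u=k\}$ at a singleton $u$ and $\pi_k$ at a cluster. We claim that
$$\|D^{-1/2}w^{kl}D^{-1/2}-T_kGT_l\|\lesssim\tau,\qquad\|G(T_k-\pi_k)G\|\lesssim\tau.\tag{10}$$
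We also claim that the following hold up to errors $O(\tau d_C)$:
$$\begin{gathered}\sum_{C'}w^{kl}_{CC'}\approx T_k(C)\pi_ld_C,\qquad\sum_{C'}w(C,C')T_k(C')\approx\pi_kd_C,\\ \sum_l\sum_{u\text{ singleton}}w^{kl}_{Cu}\approx T_k(C)\sum_{u\text{ singleton}}w(C,u).\end{gathered}\tag{11}$$

Replacing $z'$ by $z$ changes $w^{kl}$ by a matrix with absolute row and column sums $O(\tau d_C)$, by (6). After normalization its norm is $O(\tau)$. So it suffices to prove the claims for the i.i.d. labels $z$.

Given the singleton labels, the mean of $D^{-1/2}w^{kl}D^{-1/2}$ is $T_kGT_l$. Changing $z_i$ in a cluster $C$ changes row and column $C$ by vectors $g$ with $|g_{C'}|\le w(i,C')/\sqrt{d_Cd_{C'}}$. By (3) and Cauchy–Schwarz,
$$|g|^2\lesssim\frac{w(i,C^c)}{Ld_C},\qquad gg^\top\preceq O(1/L)\operatorname{diag}\big(w(i,C')/d_{C'}\big).$$
Summing over $i$ gives $v\lesssim1/L$ in (T2). This proves the first bound in (10).

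The second matrix in (10) is $\sum_u(1\{z_u=k\}-\pi_k)G_uG_u^\top$, summed over the singleton columns $G_u$ of $G$. Here $|G_u|^2\lesssim1/L$ and $\|\sum G_uG_u^\top\|\le1$, so (T1) applies.

Each relation in (11) holds in expectation, given $z_C$ when $C$ is a singleton. After division by $d_C$, the effect of each label is $O(1/L)$, and the effects sum to $O(1)$. The scalar case of (T2) gives (11). This implies the first part of (7), and summing that part over $u$ gives the second.

For (8) and (9) it suffices to treat real $f$, regarded as a function on blocks. Subtract a constant so that $\sum_CT_k(C)d_Cf_C=0$. Put
$$x=D^{1/2}T_kf,\qquad N^2=\sum_CT_k(C)d_Cf_C^2\asymp\sum_{v\in V_k}d_vf_v^2.$$
Then $x$ is orthogonal to the top eigenvector of $G$, and $x=T_k^{1/2}x'$ with $|x'|=N$. By (10) and (11),
$$\tfrac12\mathcal D_k(f)=\pi_kN^2-x^\top Gx+O(\tau)N^2.\tag{12}$$

Let $\Pi$ be the spectral projection of $G$ onto the eigenvalues at least $\tau^{1/3}$. By (10), $\|\Pi T_k\Pi\|\le\pi_k+O(\tau^{1/3})$. Hence
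$$x^\top Gx\le(1-\gamma)|\Pi x|^2+\tau^{1/3}N^2\le\big((1-\gamma)\pi_k+O(\tau^{1/3})\big)N^2.$$
Since $\tau^{1/3}=o(\gamma)$, equation (12) gives $N^2\lesssim\mathcal D_k(f)/\gamma$. This proves (8).

Next, Cauchy–Schwarz and (10) give
$$2x^\top Gx\le\pi_kN^2+x^\top GT_kGx/\pi_k=\pi_kN^2+|Gx|^2+O(\tau)N^2.$$
With (12), this yields $\pi_kN^2-|Gx|^2\lesssim\mathcal D_k(f)$. Put $q=D^{-1/2}Gx/\pi_k$. Expanding the square and using (11),
$$\sum_{C,C'}w(C,C')T_k(C')(f_{C'}-q_C)^2=N^2-|Gx|^2/\pi_k+O(\tau)N^2\lesssim\mathcal D_k(f).$$
Keep only the terms in which $C$ is a singleton, and replace $w(C,C')T_k(C')$ by $\sum_lw^{lk}_{CC'}$. The sum changes by $O(\tau)N^2$, by (11) for the two square terms and (10) for the cross term. This proves (9). ∎

### B.3 A uniform approximation of the objective

For a feasible $\mu$, define
$$e_u=\mu(y_u\ne z'_u),\qquad\Phi=\sum_ud_ue_u,\qquad\mathcal E=\sum_{u,v}w_{uv}\,\mathbb E_\mu|\theta_{y_uy_v}-\theta_{z'_uz'_v}|^2.$$
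Clearly $\mathcal E\lesssim\Phi\le m$.

Choose Gram vectors $x_{u,k}$ for the positive semidefinite matrix of $\mu$. The sums $\sum_kx_{u,k}$ have all inner products equal to one, so they equal a common unit vector $x_0$. Put $f_u=(x_{u,1},\dots,x_{u,K})$. Let $f^*_u$ have $x_0$ in position $z'_u$ and zeros elsewhere, and put $\delta_u=f_u-f_u^*$. For a $K\times K$ matrix $M$ acting on the positions,
$$\langle f_u,Mf_v\rangle=\mathbb E_\mu M_{y_uy_v},\qquad|f_u-f_v|^2=2\mu(y_u\ne y_v),\qquad|\delta_u|^2=2e_u.$$
By (A1), $\sum_k\mathcal D_k(f)\lesssim\mathcal E$.

Define a stochastic matrix $R$ on the units. For a singleton $u$, let $R_{uv}$ be proportional to $w_{uv}1\{z'_v=z'_u\}$. For any other unit, let $R_{uu}=1$. By (3) and (7),
$$R_{uv}\lesssim d_v/L,\qquad\sum_ud_uR_{uv}\lesssim d_v.\tag{13}$$
From now on $D=\operatorname{diag}(d_u)$. By (13) and Jensen's inequality, the rows $R_u$ satisfy
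$$|D^{-1/2}R_u|^2\lesssim1/L,\qquad\sum_ud_uR_uR_u^\top\preceq O(1)D.\tag{14}$$
Put $g=Rf$ and $h=f-g$. Then $h$ vanishes except at singletons, and $\sum_u|h_u|^2\lesssim\mathcal E$.

**Lemma 3.** *W.o.p., every feasible $\mu$ satisfies*
$$|F(z')-F(\mu)-\mathcal E|\lesssim\lambda^{-1/10}\mathcal E+\lambda^{-9}\Phi+\lambda\sum_{u\in B_H}e_u.\tag{15}$$
*The same holds with $z'$ replaced by $\sigma(z')$, for any symmetry $\sigma$.*

*Proof.* A symmetry changes neither the partition nor the rates, so it suffices to treat $z'$. Put $Y^s_{uv}=\mathbb E_\mu\theta^s_{y_uy_v}-\theta^s_{z'_uz'_v}$. Completing the square gives
$$F(z')-F(\mu)-\mathcal E=-2\sum_s\sum_{u,v}(\hat A^s_{uv}-w_{uv}\theta^s_{z'_uz'_v})\,Y^s_{uv}.$$
Fix $s$, drop it from the notation, and write $M=\theta^s$. Let $\xi_{uv}$ be the sum of $\xi_{ij}$ over $i\in u$ and $j\in v$.

By (6), the matrix in parentheses differs from $\xi$ by a matrix with absolute row sums $O(\tau d_u)$. Since $|Y_{uv}|\lesssim e_u+e_v$, this difference contributes $O(\tau\Phi)$. As $R$ preserves labels, what remains is
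$$\sum_{u,v}\xi_{uv}Y_{uv}=\sum_{u,v}(R^\top\xi R)_{uv}Y_{uv}+\sum_{u,v}\xi_{uv}\langle h_u,Mh_v\rangle+2\sum_{u,v}\xi_{uv}\langle h_u,Mg_v\rangle.$$
We bound the three terms on events that do not depend on $\mu$.

*First term.* Put $S=R^\top\xi R$, and regard it as a sum over independent node pairs. By (13) and (14), (T1) applies with $b,v\lesssim1/L$ to each of the following quantities. It gives, w.o.p.,
$$\|D^{-1/2}SD^{-1/2}\|\le\tau,\qquad\frac1{d_u}\Big|\sum_{v\in V_l}S_{uv}\Big|\le\tau.$$
Now
$$Y_{uv}=\langle\delta_u,Mf^*_v\rangle+\langle f^*_u,M\delta_v\rangle+\langle\delta_u,M\delta_v\rangle.$$
The first summand is $O(e_u)$ and depends on $v$ only through its label. The second is symmetric to it. The row-sum bound handles these two, and the norm bound handles the third. The total is $O(\tau\Phi)$.

*Second term.* Only singletons occur. By (T3), the restriction of $\xi$ to singletons has norm $O(\lambda^{-3/10})$ w.o.p. This term is therefore $O(\lambda^{-3/10}\mathcal E)$.

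*Third term.* Fix a label $l$. For a singleton $u$, let $\bar g_u$ be the mean of $g_v$ over $v\in V_l$ with weights $w_{uv}$. Then
$$\sum_{v\in V_l}\xi_{uv}g_v=\Big(\sum_{v\in V_l}\xi_{uv}\Big)\bar g_u+q_u,\qquad\text{where }q_u=\sum_{v\in V_l}\xi_{uv}(g_v-\bar g_u).$$

The distributions on triples give $|\langle f_u-f_{u'},Mf_v\rangle|\lesssim\mu(y_u\ne y_{u'})$. Since $\bar g_u$ is a convex combination of the $f_v$,
$$|\langle h_u,M\bar g_u\rangle|\lesssim\sum_{u'}R_{uu'}\,\mu(y_u\ne y_{u'}).$$
So the terms with $\bar g_u$ contribute $O(\lambda^{-1/10}\mathcal E)$ over the good $u$. For bad $u$, we use $\sum_j|\xi_{uj}|\lesssim\lambda$, which follows from (2). By (6), their contribution is at most a constant times
$$\lambda\sum_{u\in B_H}\big(e_u+(Re)_u\big)\lesssim\lambda\sum_{u\in B_H}e_u+\tau\Phi.$$

It remains to bound $q_u$. Write it as a sum over nodes $j$, and split it into the parts $j<u$ and $j>u$. In either part the coefficients of the $f_v$, $v\in V_l$, sum to zero. The part therefore equals $\sum_v\zeta_u(v)\sqrt{d_v}\,\delta_v$ for a random vector $\zeta_u$ that does not depend on $\mu$. For each of the two parts, the $\zeta_u$ are independent.

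By (2) and (14), $|\zeta_u|^2\lesssim\lambda^2/L$ w.o.p. The quadratic form of $\sum_u\mathbb E\zeta_u\zeta_u^\top$ at $D^{1/2}\delta$ is at most
$$O(1/r)\sum_{u\text{ singleton}}\sum_{v\in V_l}w_{uv}|g_v-\bar g_u|^2.$$
This bound is valid for arbitrary $\delta$, and with (14) it shows that the matrix has norm $O(1)$. By $g=f-h$ and (9), the displayed quantity is also $O(\mathcal E/r)$.

Replace $\zeta_u$ by zero when it violates its norm bound, which only decreases $\mathbb E\zeta_u\zeta_u^\top$. Applying (T1) to $\sum\zeta_u\zeta_u^\top$ with $b,v\lesssim\lambda^2/L$ and $t=\tau$ gives, w.o.p.,
$$\sum_u|q_u|^2\lesssim\mathcal E/r+\tau\Phi.$$
By Cauchy–Schwarz, $\sum_u|\langle h_u,Mq_u\rangle|\lesssim\lambda^{-1/10}\mathcal E+\lambda^{-9}\Phi$. ∎

### B.4 Completing the induction

**The rough labeling.** By (6), the last two terms of (15) are $O(\lambda^{-9}m)$. Since $z'$ is feasible, $\mu_1$ has $\mathcal E\lesssim\lambda^{-9}m$.

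For any feasible $\mu$, let $c_k\in V_k$ be the unit whose vector is nearest to the minimizer in (8). Then
$$\sum_k\sum_{u\in V_k}d_u\,\mu(y_u\ne y_{c_k})\lesssim\frac{\mathcal E}\gamma,\qquad\mathbb E_\mu|\theta_{y_{c_k}y_{c_l}}-\theta_{kl}|^2\lesssim\frac{\mathcal E}{\gamma m}.\tag{16}$$
The first bound follows from (8). For the second, replace $c_k$ and $c_l$, one at a time, by $u\in V_k$ and $v\in V_l$. Then average with the weights $w_{uv}$, whose total is of order $m$.

Apply (16) to $\mu_1$. By (A1), $\mu_1(y_{c_k}=y_{c_l})=o(1)$ for $k\ne l$. The tuple $(c_k)$ therefore labels $u\in V_k$ correctly whenever $\mu_1(y_u\ne y_{c_k})<1/3$. So one labeling in step 2 has $\Phi\lesssim\lambda^{-6}m$. Applying (15) to it and to $y^\circ$ shows that $y^\circ$ has $\mathcal E\lesssim\lambda^{-6}m$.

Now apply (16) to the labeling $y^\circ$, and put $\sigma(k)=y^\circ_{c_k}$. As $\theta$ takes finitely many values, $\theta_{\sigma(k)\sigma(l)}=\theta_{kl}$ for all $k,l$. By (A1), $\sigma$ is injective, so it is a symmetry. Replace $z'$ by $\sigma(z')$. The set $U=\{u:y^\circ_u\ne z'_u\}$ then has weight $O(\lambda^{-3}m)$.

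**The penalized objective.** For any feasible $\mu$, let $\bar\delta_k$ be the weighted mean of $\delta$ on $V_k$. Then $|\bar\delta_k|^2\lesssim\Phi/m$. Splitting $\delta_u$ into this mean and a remainder, and using (8), gives
$$\sum_{u\in U}d_ue_u\lesssim\mathcal E/\gamma+\lambda^{-3}\Phi.$$
The added term of $F^\circ$ is larger at $z'$ than at $\mu$ by at least $\lambda^{-4}(\Phi-2\sum_Ud_ue_u)$. Combining this with (15), we find that whenever $e_u=0$ on $B_H$,
$$F^\circ(z')-F^\circ(\mu)\ge(1-o(1))(\mathcal E+\lambda^{-4}\Phi).\tag{17}$$

**Bad nodes do not affect good units.** Put $\alpha_{ij}=|A'_{ij}|/r+w_{ij}$. Let $\alpha_{uv}$ be its sum over a pair of units, and put $\beta_u=\sum_{v\in B_H}\alpha_{uv}$. For a singleton $v$ we have $\mathbb E[\alpha_{uv}1\{v\in B_H\}]\lesssim p\,w_{uv}$. We apply (4) twice.

- For a singleton $u$, take $Z_v=\alpha_{uv}1\{v\in B_H\}$ and $M\asymp1/r$. This gives $\beta_u\lesssim\lambda^{-2/5}$.
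- For a unit $x$, take $Z_v=1\{v\in B_H\}\sum_u\alpha_{uv}R_{ux}/d_x$, truncated at $M\asymp\lambda/L$. By (2) and (13), the truncation has no effect w.o.p. This gives $\sum_u\beta_uR_{ux}\le\tau d_x$.

Since $\delta=h+R\delta$, we have $e_u\le|h_u|^2+2(Re)_u$. So every feasible point satisfies
$$\sum_u\beta_ue_u\lesssim\lambda^{-2/5}\mathcal E+\tau\Phi.\tag{18}$$

Form $\mu^{\rm g}$ from $\mu_2$ by fixing the bad units at their targets and keeping the distributions of the good units. Form $\mu^{\rm b}$ by fixing the good units instead. Both are feasible. In the expression
$$F^\circ(\mu_2)+F^\circ(z')-F^\circ(\mu^{\rm g})-F^\circ(\mu^{\rm b}),$$
all terms cancel except those joining a good unit $u$ to a bad unit $v$. Such a term is $O(\alpha_{uv})$, and it vanishes when $y_u=z'_u$.

Let $e$, $\mathcal E$ and $\Phi$ now refer to $\mu^{\rm g}$. Since $F^\circ(\mu_2)\ge F^\circ(\mu^{\rm b})-1/n$, we obtain
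$$F^\circ(z')-F^\circ(\mu^{\rm g})\lesssim\sum_u\beta_ue_u+1/n.$$
By (17) and (18), $\mathcal E+\lambda^{-4}\Phi\lesssim1/n$. Hence $e_u=o(1)$ at every good unit, and step 4 gives each good unit its target. This proves (I) for the merged cluster.

When the loop stops, $E$ is contained in the union of $B$ and a set of fewer than $L$ nodes. Apply (5) with $x_j=W_{ij}/\Delta_i$ to $B$, and apply (A2) to the other set. This gives $W(i,E)\lesssim\lambda\Delta_i/L$ for all $i$, which proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

By (A2) and Hoeffding's inequality, w.o.p.
$$\sum_{j:z_j=h}W_{ij}=(\pi_h+o(1))\Delta_i\qquad\text{uniformly in }i\text{ and }h.\tag{19}$$

**Part (a).** Given $z$ and $A'$, the edges of $A$ that were not retained occur independently, with probabilities $O(W_{ij})$. The set $E$ is determined by $z$ and $A'$. By Theorem 1 and (T5), w.o.p. each node $i$ has at most $\Delta_i/\sqrt{\log\lambda}$ such edges to $E$. By (2), it also has only $o(\Delta_i)$ retained edges. So the scores in (1) differ by $o(\Delta_i)$, uniformly in $i$, from the scores computed with $\sigma(z)$ in place of $\tilde z$.

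The symmetry $\sigma$ only permutes these scores. Suppose that $z_i=k$, and let $U_{il}$ be the score of $l$ minus the score of $k$, both computed with $z$. For $z$ satisfying (19), the inequality $1+x\le e^x$ gives
$$\mathbb E[e^{tU_{il}}\mid z]\le\exp\{-(\psi_{kl}(t)-o(1))\Delta_i\},\qquad0\le t\le1.$$
On the w.o.p. events above, an error at $i$ requires $U_{il}\ge-o(\Delta_i)$ for some $l\ne k$. By Markov's inequality this has probability at most $e^{-(1-o(1))I\Delta_i}$. Summing over $i$ gives the first claim. The second follows because $\min_i\Delta_i\to\infty$.

**Part (b).** Nodes with $\Delta_i>2\lambda/I$ contribute at most $1/n$ to the sum in the hypothesis. Put $p_i=e^{-(1+\varepsilon/2)I\Delta_i}$. Since $\Delta_i\ge c_0\lambda$, the sum of $p_i$ over the other nodes is at least a positive power of $n$.

Select each of these other nodes independently with probability $\lambda^{-2}$. By Bernstein's inequality and (A2), with probability tending to one the selected set $T$ satisfies
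$$\sum_{i\in T}p_i\to\infty,\qquad W(i,T)\le1\quad\text{for all }i\in T.$$
Fix such a set, and let $(k,l)$ attain the minimum in $I$. With probability tending to one, (19) holds and $\sum_{i\in T:z_i=k}p_i\to\infty$. Condition on such a $z$.

For $i\in T$ with $z_i=k$, consider the log-likelihood ratio for changing $z_i$ to $l$. By (T5), the pairs inside $T$ contribute $o(\lambda)$ to it w.o.p., for all such $i$ at once. The contributions $U_i$ of the remaining pairs are independent across $i$. Because $\max_jW_{ij}\to0$ uniformly over $i\in T$,
$$\log\mathbb Ee^{tU_i}=-(\psi_{kl}(t)+o(1))\Delta_i.$$

The function $\psi_{kl}$ is strictly concave and vanishes at $0$ and $1$. Fix $t$ slightly above its maximizer, so that $\chi=-\psi_{kl}'(t)>0$ and $\psi_{kl}(t)+t\chi<(1+\varepsilon/2)I$. Under the law tilted by $e^{tU_i}$, the variable $U_i$ has mean $(\chi+o(1))\Delta_i$ and variance $O(\Delta_i)$. Applying Chebyshev's inequality and undoing the tilt gives
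$$\Pr(U_i\ge\chi\Delta_i/2)\ge\exp\{-(\psi_{kl}(t)+t\chi+o(1))\Delta_i\}\ge p_i.$$

By independence, one of these events occurs with probability tending to one. Changing that label alters the prior by a constant factor. It therefore multiplies the posterior probability by at least $n^{c_2}$, for some constant $c_2>0$ depending also on $\varepsilon$. So, with probability tending to one, the true labeling has posterior probability at most $n^{-c_2}$.

Given $A$, an estimator is correct for at most $K!$ labelings. Its success probability is therefore at most $K!\,n^{-c_2}+o(1)$, which tends to zero. ∎
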